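\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hel}{Hel}

\begin{document}
\title[Dimension-Free Spectral Convergence under Noise]{Dimension-Free Spectral Convergence of Graph Laplacians under Unknown Isotropic Noise}
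\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ points of a $d$-dimensional submanifold of $\R^D$, with $k\ge3$ bounded derivatives, are observed with isotropic additive noise. The law of the noise is unknown and its length may be a quarter of the reach. We construct a denoising step after which the graph Laplacian converges spectrally to the Laplace--Beltrami operator, with exponents and constants that do not depend on $D\ge 2d+2$. The rate is polynomial when the noise has polynomial mass near its largest radius. For noise uniform in a ball and $d\ge2$ it is
\[
\max\big\{n^{-k/(2k+d)},\ (nD^{(d-2)/2})^{-k/(2k+2d-2)}\big\}
\]
up to logarithms. We prove that, up to logarithms, this is the minimax rate for recovering the manifold, jointly in $n$ and $D$. For $d\ge3$, a larger ambient dimension therefore makes the problem easier.
\end{abstract}

\maketitle

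\section{Introduction}

Spectral algorithms model a data set as a sample from a $d$-dimensional manifold $M\subset\R^D$ and use a graph Laplacian in place of the Laplace--Beltrami operator $\Delta_M$. For samples lying exactly on $M$, the eigenvalues and eigenvectors converge at rates governed by $d$ alone. An early rate is due to Wang~\cite{Wang}, and much better ones are now known~\cite{CGT,GLV}.

Noise of fixed size spreads the sample over a $D$-dimensional tube. Wang pointed out that the bounds then involve $D$ in place of $d$, and illustrated the effect with noise drawn uniformly from a ball. His paper ends by asking for a denoising step that gives a spectral convergence rate independent of $D$.

Several works treat noise that becomes negligible in a limit. It may be small compared with the bandwidth~\cite{GSY,AA}, or its effect may average out as $D\to\infty$~\cite{EW,LCK}. For noise of fixed size, the manifold can be estimated at a polynomial rate if the noise is uniform on the normal fibers~\cite{GPVW1} or if the data are uniform on the tube~\cite{AS}. Ageev and Aizenbud~\cite{AA} derive spectral convergence from the estimator of~\cite{AS}, which is the closest answer to Wang's question that we know. The guarantee in~\cite{AS} requires the reach to exceed the noise radius by a factor of order $\sqrt{D\log D}$.

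Additive noise, including the noise in Wang's experiment, falls outside these two models. It also moves points along $M$, which leads to a deconvolution problem. The rates are logarithmic for Gaussian noise~\cite{GPVW2} and for the unknown noise laws considered in~\cite{CGL}. For bounded isotropic noise, Genovese et al.~\cite{GPVW3} obtained a polynomial rate for planar curves and noted that the optimal rates were unknown. Their method estimates the whole tube by a union of balls, so in $\R^D$ its exponent deteriorates with $D$.

In this paper we answer Wang's question for bounded isotropic additive noise. Our denoising step uses neither the law of the noise nor its radius, which can be a quarter of the reach in every dimension $D\ge 2d+2$. All constants are independent of $D$ (Theorem~\ref{thm:main}). For ball noise, and many other laws, the spectral error is polynomial in $n$ with an exponent that tends to $1/2$ as the smoothness grows (Corollary~\ref{cor:rate}). For ball noise and $d\ge2$, the denoising step is minimax optimal up to logarithms, jointly in $n$ and $D$ (Theorem~\ref{thm:lower}).

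The method is a local polynomial regression whose estimating equations solve $\sum_j\partial_j^2f=\kappa^2f$ on $\R^D$. Isotropic noise multiplies the means of all such functions by the same factor, and this factor cancels. At resolution $\ell$, harmonic functions ($\kappa=0$) serve well if $D\ell^2\ge1$. At finer resolution they would have exponentially large relative variance. Taking $\kappa$ of order $\ell^{-2}$ moves the weight to the observations near the boundary of the tube, whose noise is almost normal to $M$, and makes the cost polynomial.

Some ingredients have precedents. Complex arguments were used to remove measurement error by Stefanski~\cite{St}, unbiased local polynomial equations by Delaigle, Fan and Carroll~\cite{DFC}, and the Laplace transform by Belomestny and Goldenshluger~\cite{BG}, all for known noise. Fefferman et al.~\cite{FILN} recover a manifold from the outermost observations under Gaussian noise. Iterative correction of the tangent frame appears in~\cite{AS}. Our last step sharpens, for the Gaussian kernel, the energy comparison of Burago, Ivanov and Kurylev~\cite{BIK}.

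\section{Background}

Throughout, $d\ge1$, $k\ge3$ and $D\ge2d+2$ are integers and $m=D-d$. We observe $n$ independent copies of $Y=X+\xi$, where $X\in M$. The unit of length is chosen so that $M$ has reach at least $1$.

\subsection{Graph Laplacian}\label{sec:graph}

A \emph{frame} is a pair $(z,T)$, where $z\in\R^D$ and $T$ is a $d$-dimensional subspace. Given a frame, we identify $T$ with $\R^d$ and write $y=z+u+v$ with $u\in T$ and $v\in T^\perp$. At scale $\ell$, the denoising step returns frames $(z_j,T_j)$ and polynomials $\Pi_j:T_j\to T_j^\perp$. They define the patches
\[
\hat M_j=\{z_j+u+\Pi_j(u):|u|<5\ell\},\qquad \hat M=\textstyle\bigcup_j\hat M_j .
\]
Let $\Omega$ be the disjoint union of the patches, and let $\chi_j(y)=(9\ell^2-|y-z_j|^2)_+$. Let $\hat\mu$ be the measure on $\Omega$ whose restriction to $\hat M_j$ is the surface measure multiplied by $\bar\chi_j=\chi_j/\sum_{j'}\chi_{j'}$.

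Cut each patch into cells by a grid of side $\ell^{2k}$ in the variable $u$, and discard the cells of mass zero. The graph has one vertex $\hat x_q$ in each cell $q$. If $\mu_q$ is the mass of the cell, the weights and degrees are
\[
W_{qq'}=\mu_q\mu_{q'}\exp(-|\hat x_q-\hat x_{q'}|^2/h^2),\qquad d_q=\sum_{q'}W_{qq'},\qquad h^2=\ell^k .
\]
The symmetric normalized graph Laplacian is $L=I-\big(W_{qq'}(d_qd_{q'})^{-1/2}\big)_{q,q'}$. Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $4L/h^2$. We multiply the $q$-th entry of the $i$-th eigenvector by $d_q^{-1/2}$, view the result as a function that is constant on cells, and normalize it in $L^2(\hat\mu)$. This function is denoted by $\hat f_i$.

\subsection{Denoising}\label{sec:denoise}

Fix a frame and a scale $\ell$, and put
\[
\kappa=0\ \text{ if }D\ell^2\ge1,\qquad \kappa=\frac{2}{5\ell^2}\ \text{ if }D\ell^2<1 .
\]
Let $\Theta=(\theta_0,\dots,\theta_d)$ be a uniformly random orthonormal system in $T^\perp$, and let $\E_\Theta$ be the average over it. Write $\Theta'v=(\langle\theta_j,v\rangle)_{j=1}^d$, and let $Q$ be the projection of $T^\perp$ onto the orthogonal complement of $\theta_0,\dots,\theta_d$. For $y=z+u+v$ define
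\[
t=\langle\theta_0,v\rangle,\qquad \zeta=u+\ii\Theta'v\in\C^d,\qquad
w=\exp\Big(\kappa t-\frac{\zeta_1^2+\dots+\zeta_d^2}{2\ell^2}\Big).
\]
Let $\PP$ be the space of polynomials $\Pi(u)=\sum_{|a|<k}\Pi_a(u/\ell)^a$ with coefficients $\Pi_a\in T^\perp$ and Euclidean norm $\|\Pi\|^2=\sum_a|\Pi_a|^2$. Polynomials and linear maps are extended to complex arguments. Given a current fit $\Pi\in\PP$, set
\[
U_0=\zeta,\qquad U_{j+1}=\zeta-\ii\Theta'\Pi(U_j).
\]
Then $U_k$ is a polynomial in $\zeta$, and on the graph of $\Pi$ it is close to $u$. With $B=\{y:|y-z|\le3/10\}$, define $b(y)\in\PP$ and a linear map $A(y):\PP\to\PP$ by
\begin{equation}\label{eq:Ab}
\begin{aligned}
b(y)_a&=\mathbf 1_B(y)\,\E_\Theta\big[w\,(\zeta/\ell)^a\,Q(v-\Pi(U_k))\big],\\
(A(y)\Psi)_a&=\mathbf 1_B(y)\,\E_\Theta\big[w\,(\zeta/\ell)^a\,Q\Psi(\zeta)\big].
\end{aligned}
\end{equation}
Both are real, because changing the signs of $\theta_1,\dots,\theta_d$ conjugates the integrands. Given a batch of observations, with averages $\bar A$ and $\bar b$, the \emph{update} of $\Pi$ is
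\begin{equation}\label{eq:update}
\Pi^+=\Pi+\bar A^{-1}\bar b .
\end{equation}

\begin{algorithm}[H]
\caption{Denoising without knowledge of the noise}\label{alg}
\begin{algorithmic}
\REQUIRE $Y_1,\dots,Y_n$; a final scale $\ell$ and a constant initial scale $\ell_0\ge\ell$, both powers of $1/2$.
\STATE Compute frames at scale $\ell_0$ from half of the data (Lemma~\ref{lm:pilot}).
\STATE Split the other half into $k\lceil\log_2n\rceil$ batches of equal size.
\FOR{$\ell'=\ell_0,\ell_0/2,\dots,\ell$}
\STATE In every frame, start from $\Pi=0$ and apply \eqref{eq:update} at scale $\ell'$ with each of the next $k$ batches. This gives the patches at scale $\ell'$.
\STATE On every patch, mark the points above a grid of side $\ell'/(8\sqrt d)$. The new frames are a maximal $\ell'/2$-separated set of marked points, together with the tangent spaces of their patches.
\ENDFOR
\RETURN The patches at scale $\ell$.
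\end{algorithmic}
\end{algorithm}

By rotation invariance, the averages in \eqref{eq:Ab} reduce to integrals whose dimension depends only on $d$ and $k$.

\subsection{Notation}\label{sec:notation}

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Delta_M$, with eigenfunctions $f_i$ orthonormal in $L^2(M)$. We write $d_H$ for the Hausdorff distance and $\pi_M$ for the nearest point projection. We write $P_T$ for the orthogonal projection on $T$, and $\xi_T,\xi_\perp$ for the components of $\xi$ in $T,T^\perp$. Outside Section~\ref{sec:lower}, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $d$, $k$ and the parameter $K$ of Assumption~\ref{assum}.

A closed submanifold has reach at least $1$ if and only if \cite[Theorem 4.18]{Fed}
\begin{equation}\label{eq:reach}
\dist(x'-x,T_xM)\le|x'-x|^2/2\qquad\text{for all }x,x'\in M .
\end{equation}
We use the following standard consequences \cite{Fed,AL,BLW}. The second fundamental form has norm at most $1$ and the injectivity radius is at least $\pi$. Points at Euclidean distance $s<2$ are at geodesic distance at most $2\arcsin(s/2)$. For $x\in M$ and $s\le1$ we have $\vol(M\cap B(x,s))\asymp s^d$. If $\dist(y,M)\le1/2$, then $d\pi_M(y)=P_{T_{\pi_M(y)}M}+O(\dist(y,M))$.

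Let $\vartheta$ be uniform on $\Sb^{D-1}$ and put $F_D(x)=\E e^{x\vartheta_1}$; define $F_m$ likewise. On $[0,\infty)$,
\begin{equation}\label{eq:F}
F_m\text{ is nondecreasing},\qquad \log F_m\text{ is $1$-Lipschitz},\qquad F_m(x)\le e^{x^2/(2m)},
\end{equation}
and the same holds with $D$ in place of $m$. If $\dim T=d$, the density of $\sqrt D\,\vartheta_T$ at $g\in\R^d$ is $\asymp(1-|g|^2/D)_+^{(D-d-2)/2}$. It is therefore at most $Ce^{-|g|^2/8}$, and at least $c$ for $|g|\le1$.

Finally, we use Bernstein's inequality in Hilbert space~\cite{Pin}. If $\|Z\|\le Z_\infty$, then with probability at least $1-2e^{-x}$ the mean of $N$ independent copies of $Z$ satisfies
\begin{equation}\label{eq:bern}
\|\bar Z-\E Z\|\le C\big(\sqrt{x\,\E\|Z\|^2/N}+xZ_\infty/N\big).
\end{equation}

\section{Main results}

\subsection{Spectral Convergence}

We make the following assumptions, for some $K\ge2$.

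\begin{assumption}\label{assum}
(1) $M$ is a smooth compact $d$-dimensional submanifold of $\R^D$ without boundary. Its reach is at least $1$, and its diameter and volume are at most $K$. Near each $x\in M$, it is the graph of a map on the ball of radius $1/K$ in $T_xM$ whose derivatives up to order $k$ have operator norm at most $K$.

(2) $\xi=\rho\vartheta$, where $\vartheta$ is uniform on $\Sb^{D-1}$ and independent of $(X,\rho)$.

(3) There are $r\in(0,1/4]$ and a probability measure $\nu$ on $[0,r]$ such that $(X,\rho)$ has a density between $1/K$ and $K$ with respect to $\vol_M\otimes\nu$.
\end{assumption}

The density need not be continuous, and the size of the noise may depend on $X$. The noise law enters our bounds only through its mass near the largest radius, $\omega(\ell)=\nu([r-\ell^2,r])$. Put
\[
\sigma_\ell=\min(1,D\ell^2),\qquad
S_\ell=\begin{cases}1,&D\ell^2\ge1,\\ \sigma_\ell^{-d/2}/\omega(\ell),&D\ell^2<1.\end{cases}
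\]
For $n\ge3$, we call a scale $\ell\le1$ \emph{admissible} if
\begin{equation}\label{eq:adm}
n\,\ell^{2k+d}\ge\sigma_\ell^2S_\ell\log^2n .
\end{equation}

\begin{theorem}\label{thm:main}
There are constants $\ell_0,c_0,C>0$, depending only on $d,k,K$, with the following property. Let Assumption~\ref{assum} hold, and run Algorithm~\ref{alg} with an admissible final scale $\ell\le c_0$. Then, with probability at least $1-1/n$,
\[
d_H(\hat M,M)\le C\ell^k ,
\]
and every $i$ with $(1+\lambda_i)\ell^k\le c_0$ satisfies
\[
|\hat\lambda_i-\lambda_i|\le C(1+\lambda_i)^2\ell^k .
\]
If in addition $\lambda_i$ is simple and at distance at least $\gamma\in(0,1]$ from the other eigenvalues, then for a suitable sign
\[
\|\pm\hat f_i-f_i\circ\pi_M\|_{L^2(\hat\mu)}\le C(1+\lambda_i)^2\ell^k/\gamma .
\]
\end{theorem}

None of the constants depends on $D$, $r$ or $\nu$. They are fixed in the following order.
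\begin{itemize}
\item $\ell_0$ is small enough for the estimates in Section~\ref{sec:proof} that require a small scale.
\item Lemma~\ref{lm:pilot} then determines an accuracy $\eta$ and a dimension threshold $D_0$.
\item $c_0\le\ell_0$ is small in terms of these.
\end{itemize}

To state explicit rates, define for $\alpha\ge0$
\[
\eps_\alpha(n,D)=\max\big\{n^{-k/(2k+d)},\ (nD^{\alpha/2})^{-k/(2k+d+\alpha)}\big\}\ \le\ n^{-k/(2k+d+\alpha)} .
\]

\begin{corollary}\label{cor:rate}
In addition to Assumption~\ref{assum}, suppose that for some $\beta\ge0$ we have $\omega(\ell)\ge K^{-1}(D\ell^2)^\beta$ whenever $D\ell^2<1$. Let $\alpha=(d+2\beta-4)_+$. If $n\ge n_0(d,k,K,\beta)$, then Theorem~\ref{thm:main} applies with a scale satisfying
\[
\ell^k\le C\,\eps_\alpha(n/\log^2n,\,D).
\]
For noise uniform in a ball one can take $\beta=1$, and for noise uniform on a sphere $\beta=0$.
\end{corollary}

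Section~\ref{sec:cor} also shows how to attain this rate, for the manifold and the eigenvalues, without knowing $\beta$.

\subsection{Optimality: The Ball Noise Model}

For ball noise and $d\ge2$ we have $\alpha=d-2$. The resulting rate for the manifold cannot be improved by more than logarithms, even if the noise law is known.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<r\le1/4$ and $K\ge K_0(d,k)$. Consider all models satisfying Assumption~\ref{assum} in which $\xi$ is independent of $X$ and uniform in the ball of radius $r$. Put $n_*=n$ if $d\ge3$ and $n_*=n\log n$ if $d=2$. There is $c=c(d,k,r)>0$ such that for all $n\ge3$ and all $D\ge2d+2$,
\[
\inf_{\hat M}\sup\Pb\big(d_H(\hat M,M)\ge c\,\eps_{d-2}(n_*,D)\big)\ge c,\qquad
\inf_{\hat\lambda}\sup\Pb\Big(|\hat\lambda-\lambda_2|\ge\frac{c}{\sqrt{n_*D}}\Big)\ge c .
\]
The infima are over all estimators and the suprema are over these models.
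\end{theorem}

Up to logarithms, the minimax rate for the manifold is thus $n^{-k/(2k+2d-2)}$ when $D$ is fixed. For $d\ge3$ it improves as $D$ grows, until it reaches the regression rate $n^{-k/(2k+d)}$ at $D\asymp n^{2/(2k+d)}$.

We do not claim that the rate for a single eigenvalue is minimax at finite $k$. The second bound shows that no rate valid for all $D$ can have an exponent larger than $1/2$, and Corollary~\ref{cor:rate} approaches this exponent as $k\to\infty$.

\section{Proof of Theorem~\ref{thm:main}: Unknown Isotropic Noise}\label{sec:proof}

There are four steps. We first control the mean and the size of the weights in \eqref{eq:Ab}. We then analyze one update, and next iterate it over the scales. Finally we compare the resolvents of the graph Laplacian and of $\Delta_M$.

A frame is \emph{$\ell$-good} if some $x_0\in M$ satisfies $|z-x_0|\le\ell^2$ and $\|P_T-P_{T_{x_0}M}\|\le\ell$. In Steps I and II we fix an $\ell$-good frame with $\ell\le\ell_0$.

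\subsection{Step I: Bounds on the Weights}

The first lemma says that the noise does not bias the estimating equations.

\begin{lemma}\label{lm:mean}
On the event $|X-z|\le1/20$,
\[
\E[b(Y)\mid X,\rho]=F_D(\kappa\rho)\,b(X),\qquad \E[A(Y)\mid X,\rho]=F_D(\kappa\rho)\,A(X).
\]
\end{lemma}

\begin{proof}
On this event $X$ and $Y$ lie in $B$, so the indicator can be dropped. Fix $\Theta$. The variables $u,\Theta'v,t,Qv$ form an orthonormal coordinate system on $\R^D$, and an entire function of $\zeta$ is harmonic in $(u,\Theta'v)$. Each integrand in \eqref{eq:Ab} is a sum of products of $e^{\kappa t}$, an entire function of $\zeta$ and an affine function of $Qv$. It therefore solves $\sum_j\partial_j^2f=\kappa^2f$ on $\R^D$.

The spherical means of such an $f$ about a point $x$ form a smooth radial solution with value $f(x)$ at the center. The only such solution is $F_D(\kappa\rho)f(x)$.
\end{proof}

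Next we bound the weights by the envelope
\[
\GG(y)=\mathbf 1_B(y)\,F_m(\kappa|v|)\exp\Big(-\frac{4|u|^2}{11\ell^2}\Big).
\]

\begin{lemma}\label{lm:ang}
For $y\in B$, $p\ge0$ and $|a|<k$,
\[
\E_\Theta\big[|w|(1+|\zeta|/\ell)^p\big]\le C_p\,\GG(y),\qquad
\big|\E_\Theta[w(\zeta/\ell)^aQv]\big|\le C\sigma_\ell\,\GG(y),
\]
where $C_p$ depends only on $d$ and $p$.
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Put $v'=\Theta'v$, so that $|w|=e^{\kappa t}e^{(|v'|^2-|u|^2)/(2\ell^2)}$. Let $\widetilde\E$ be the average over $\Theta$ with the probability density $e^{\kappa t}/F_m(\kappa|v|)$.

Let $g$ be a standard Gaussian vector in $\R^d$. Then $e^{5|v'|^2/(8\ell^2)}=\E_ge^{\sqrt5\langle g,v'\rangle/(2\ell)}$. A fixed linear combination of the $\theta_j$ is uniform on a sphere, so
\[
\widetilde\E\,e^{5|v'|^2/(8\ell^2)}
=\E_g\frac{F_m\big(|v|\sqrt{\kappa^2+5|g|^2/(4\ell^2)}\big)}{F_m(\kappa|v|)}
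\le\E_ge^{15|g|^2/32}\le C .
\]
Here we used \eqref{eq:F} and $|v|\le3/10$, together with $\sqrt{\kappa^2+x}\le\kappa+x/(2\kappa)$ if $\kappa>0$, and $2m\ell^2\ge1$ if $\kappa=0$. Hence $Z=e^{|v'|^2/(2\ell^2)}(1+|v'|/\ell)^p$ satisfies $\widetilde\E Z^{6/5}\le C_p$. The first bound follows, since $4/11<1/2$.

The vector in the second bound is fixed by every orthogonal map of $T^\perp$ that fixes $v$. It is therefore parallel to $v$. Moreover,
\[
0\le\langle Qv,v/|v|\rangle\le(|v|^2-t^2)/|v|\le2(|v|-t).
\]
By H\"older's inequality it suffices to show that $\widetilde\E(|v|-t)^6\le C\sigma_\ell^6$. This is clear if $\kappa=0$. If $\kappa>0$, the density of $|v|-t$ under $\widetilde\E$ is proportional to
\[
x^{(m-3)/2}e^{-\kappa x}\cdot(2|v|-x)^{(m-3)/2}\mathbf 1_{\{x<2|v|\}},\qquad x>0 .
\]
The second factor is nonincreasing because $m\ge3$. So $|v|-t$ is stochastically dominated by a Gamma variable of shape $(m-1)/2$ and rate $\kappa$. Its sixth moment is at most $C(m/\kappa)^6\le C\sigma_\ell^6$.
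\end{proof}

For $x\in M$, write $x=z+u_x+v_x$ and $s=|x-z|$. By \eqref{eq:reach} at $x_0$ we have $|v_x|\le s^2/2+2\ell s+2\ell^2$. If $s\le11/20$, it follows that
\[
\tfrac25|v_x|-\tfrac14|u_x|^2=\tfrac25|v_x|+\tfrac14|v_x|^2-\tfrac14s^2
\le\big(\tfrac15+\tfrac{s^2}{16}-\tfrac14\big)s^2+C(\ell s+\ell^2).
\]
The coefficient in parentheses is at most $-0.03$. Therefore
\begin{equation}\label{eq:key}
\kappa|v_x|-\frac{|u_x|^2}{4\ell^2}\le C-c\,\frac{|x-z|^2}{\ell^2}\qquad\text{for }x\in M,\ |x-z|\le\tfrac{11}{20}.
\end{equation}
The next lemma compares the envelope with the factor $\Phi=\int F_D(\kappa\rho)\,d\nu(\rho)$ that comes from Lemma~\ref{lm:mean}. Both can be exponentially large, but their ratio is not.

\begin{lemma}\label{lm:env}
Almost surely,
\[
\E[\GG(Y)\mid X]\le C\Phi\,e^{-c|X-z|^2/\ell^2},\qquad \GG(Y)\le C\Phi S_\ell .
\]
In particular, $\E\,\GG(Y)^2\le C\Phi^2S_\ell\ell^d$.
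\end{lemma}

\begin{proof}
Since $\GG(Y)=0$ unless $|X-z|\le11/20$, we may use \eqref{eq:key} for $x=X$. The coordinates of $Y$ are $u=u_X+\xi_T$ and $v=v_X+\xi_\perp$. For every $e\in T$, \eqref{eq:F} and completing the square give
\[
\GG(Y)\le e^{\kappa|v_X|}F_m(\kappa|\xi_\perp|)\exp\big(-\langle e,u_X+\xi_T\rangle+\tfrac{11}{16}\ell^2|e|^2\big).
\]
Since $F_m(\kappa|\xi_\perp|)=\E_\Theta e^{\kappa\langle\theta_0,\xi\rangle}$, we also have
\[
\E\big[F_m(\kappa|\xi_\perp|)e^{-\langle e,\xi_T\rangle}\mid X,\rho\big]
=F_D\big(\rho\sqrt{\kappa^2+|e|^2}\big)\le F_D(\kappa\rho)\exp\big(\tfrac5{16}\ell^2|e|^2\big).
\]
The inequality follows from \eqref{eq:F}, with $\rho/(2\kappa)\le5\ell^2/16$ if $\kappa>0$ and $\rho^2/(2D)\le\ell^2/32$ if $\kappa=0$. The choice $e=u_X/(2\ell^2)$ yields
\[
\E[\GG(Y)\mid X,\rho]\le F_D(\kappa\rho)\exp\big(\kappa|v_X|-|u_X|^2/(4\ell^2)\big).
\]
The first claim now follows from \eqref{eq:key} and Assumption~\ref{assum}(3).

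The second claim is trivial if $\kappa=0$, so let $\kappa>0$. We show that $\GG(Y)\le CF_m(\kappa r)$. This is clear if $|v|\le r$. Otherwise we use $|\xi_\perp|\le(r^2-|\xi_T|^2)^{1/2}\le r-2|\xi_T|^2$ to get
\[
\kappa(|v|-r)-\frac{4|u|^2}{11\ell^2}
\le\kappa|v_X|-\frac{4|\xi_T|^2}{5\ell^2}-\frac{4|u|^2}{11\ell^2}
\le\kappa|v_X|-\frac{|u_X|^2}{4\ell^2}\le C ,
\]
and apply \eqref{eq:F}. It remains to compare $F_m(\kappa r)$ with $\Phi$. We have
\[
F_D(\kappa r)=\E F_m(\kappa r|\vartheta_\perp|)\ge\Pb(|\vartheta_T|\le\ell)\,e^{-\kappa r\ell^2}F_m(\kappa r)\ge c\,\sigma_\ell^{d/2}F_m(\kappa r),
\]
and $\Phi\ge\omega(\ell)e^{-\kappa\ell^2}F_D(\kappa r)$. Thus $F_m(\kappa r)\le C\Phi S_\ell$. The last claim follows because the first gives $\E\,\GG(Y)\le C\Phi\ell^d$.
\end{proof}

\subsection{Step II: Analysis of One Update}

By Assumption~\ref{assum}(1) and the inverse function theorem in dimension $d$, the set $M\cap B(z,c)$ is a graph $v=\varphi(u)$. The derivatives of $\varphi$ up to order $k$ are bounded by $C$, and $|\varphi(0)|\le C\ell^2$, $\|\nabla\varphi(0)\|\le C\ell$. Its Taylor polynomial $\Pi_*\in\PP$ at $0$ thus satisfies $\|\Pi_*\|\le C_*\ell^2$, with $C_*=C_*(d,k,K)$.

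\begin{lemma}\label{lm:step}
Let $\ell\le\ell_0$ be admissible, and fix $\Pi\in\PP$ with $\delta=\|\Pi-\Pi_*\|\le C_*\ell^2$. For a batch of at least $cn/\log n$ observations, with probability at least $1-n^{-d-2}$, the map $\bar A$ is invertible and
\[
\|\Pi^+-\Pi_*\|\le C(\ell\delta+\ell^k).
\]
\end{lemma}

\begin{proof}
Put $\Xi=\Pi_*-\Pi$ and $g(y)=b(y)-A(y)\Xi$, so that $\Pi^+-\Pi_*=\bar A^{-1}\bar g$. For some $p=p(k)$ we have $|\Pi(U_k)|+|\Xi(\zeta)|\le C\ell^2(1+|\zeta|/\ell)^p$. Since $\ell^2\le\sigma_\ell$, Lemma~\ref{lm:ang} gives
\begin{equation}\label{eq:size}
\|g(y)\|\le C\sigma_\ell\,\GG(y),\qquad \|A(y)\|\le C\,\GG(y).
\end{equation}

Let $M_0=M\cap B(z,\ell\log(1/\ell))$. We apply Lemma~\ref{lm:mean} when $X\in M_0$ and Lemma~\ref{lm:env} otherwise. This yields a function $\phi$ with $\Phi/K\le\phi\le K\Phi$ such that
\begin{equation}\label{eq:means}
\E g(Y)=\int_{M_0}g\,\phi+O(\Phi\ell^{d+k}),\qquad
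\E A(Y)=\int_{M_0}A\,\phi+O(\Phi\ell^{d+k}).
\end{equation}
Consider $x=z+u+\varphi(u)\in M_0$, and write $\tO(a)$ for a quantity bounded by $Ca(1+|u|/\ell)^C$. Then $\zeta-u=\tO(\ell^2)$. Using \eqref{eq:key},
\begin{equation}\label{eq:w}
w=e^{\kappa t-|u|^2/(2\ell^2)}(1+\tO(\ell)),\qquad e^{\kappa t-|u|^2/(2\ell^2)}\le Ce^{-|u|^2/(4\ell^2)} .
\end{equation}

\emph{The mean of $g$.} For $j\le k$ we have $U_j-u=\tO(\ell^2)$, and $\nabla\Pi=\tO(\ell)$ on the segment from $u$ to $U_j$. Hence
\[
\varphi(u)-\Pi(U_j)=\Xi(u)+\tO(\ell^k+\ell|U_j-u|).
\]
Since $U_{j+1}-u=\ii\Theta'(\varphi(u)-\Pi(U_j))$, induction gives $U_j-u=\tO(\delta+\ell^k+\ell^{j+2})$. Also $\Xi(\zeta)-\Xi(u)=\tO(\ell\delta)$. Therefore
\[
\varphi(u)-\Pi(U_k)-\Xi(\zeta)=\tO(\ell\delta+\ell^k),
\]
and \eqref{eq:means} and \eqref{eq:w} imply
\begin{equation}\label{eq:bias}
\|\E g(Y)\|\le C\Phi\ell^d(\ell\delta+\ell^k).
\end{equation}

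\emph{The mean of $A$.} Let $\Psi\in\PP$ have norm $1$. By \eqref{eq:w},
\[
\langle\Psi,A(x)\Psi\rangle=e^{-|u|^2/(2\ell^2)}\,\E_\Theta\big[e^{\kappa t}|Q\Psi(u)|^2\big]+e^{-|u|^2/(4\ell^2)}\tO(\ell).
\]
Changing the sign of $\theta_0$ does not change $Q$, so $e^{\kappa t}$ can be replaced by $\cosh(\kappa t)\ge1$. Furthermore, $\E_\Theta Q=(1-\frac{d+1}m)I\ge\frac1{d+2}I$. Equivalence of norms on scalar polynomials, applied to each coordinate, gives $\int_{|u|\le\ell}|\Psi(u)|^2du\ge c\ell^d$. Hence
\begin{equation}\label{eq:coer}
\langle\Psi,\E A(Y)\Psi\rangle\ge(c-C\ell)\,\Phi\ell^d .
\end{equation}

\emph{The fluctuations.} Put $\tau^2=S_\ell\log^2n/(n\ell^d)$. By \eqref{eq:adm}, $\sigma_\ell\tau\le\ell^k$, and so $\tau\le\ell^{k-2}\le\ell$. Apply \eqref{eq:bern} with $x=C\log n$, using \eqref{eq:size} and Lemma~\ref{lm:env}. We get
\[
\|\bar g-\E g(Y)\|\le C\sigma_\ell\Phi\ell^d(\tau+\tau^2)\le C\Phi\ell^{d+k}.
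\]
For $A$, write $Q=I-(I-Q)$ in \eqref{eq:Ab}. The first part is a scalar matrix of bounded size and norm at most $C\GG$, tensored with the identity of $T^\perp$. The second part has Hilbert--Schmidt norm at most $C\GG$, because $I-Q$ has rank $d+1$. Applying \eqref{eq:bern} to the scalar matrix and to the second part gives $\|\bar A-\E A(Y)\|\le C\Phi\ell^{d+1}$.

With \eqref{eq:coer} this shows that $\|\bar A^{-1}\|\le C/(\Phi\ell^d)$ for small $\ell_0$. The lemma follows from \eqref{eq:bias}.
\end{proof}

\subsection{Step III: Convergence Rate of the Patches}

An \emph{$\ell$-atlas} is a family of $\ell$-good frames whose centers are $\ell$-separated and come within $2\ell$ of every point of $M$. It has at most $C\ell^{-d}$ members.

We record two properties of admissible scales. The function $\ell^{-2k-d}\sigma_\ell^2S_\ell$ is nonincreasing, so every scale between an admissible one and $1$ is admissible. Also $\sigma_\ell^2S_\ell\ge\ell^4$, so an admissible scale satisfies $\ell\ge n^{-1/3}$. In particular, $n$ is large when $c_0$ is small.

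\begin{lemma}\label{lm:pilot}
Suppose that some scale $\ell\le c_0$ is admissible. From $\lfloor n/2\rfloor$ observations, and without using $r$ or $\nu$, one can compute a family of frames that is an $\ell_0$-atlas with probability at least $1-1/(2n)$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small constant. It suffices to find a finite set $Z$ with $d_H(Z,M)\le18\eta$. Indeed, for $z\in Z$ let $T$ minimize the largest distance from $Z\cap B(z,\sqrt\eta)$ to $z+T$. By \eqref{eq:reach}, the tangent space at $\pi_M(z)$ makes this distance at most $C\eta$, and hence so does $T$. For each unit tangent vector $e$ at $\pi_M(z)$, some point of $Z$ is within $C\eta$ of $z+\sqrt\eta\,e/2$. Thus $\dist(e,T)\le C\sqrt\eta$. For small $\eta$ all these frames are $\ell_0$-good, and we keep a maximal $\ell_0$-separated subfamily.

\emph{Large dimension.} Cover $M$ by a bounded number of balls of radius $\eta$ centered on $M$. Let $V$ be the affine span of $N$ observations, where $N$ is a large constant. Given the $X_i$, the $\xi_i$ are independent, centered and bounded by $1$. By Chebyshev's inequality, with probability at least $0.9$ every ball contains some of the $X_i$, and the mean of the corresponding $\xi_i$ has norm at most $\eta$. Then every point of $M$ is within $3\eta$ of $V$.

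Project $N$ further observations onto $V$. With probability at least $0.9$ their $X_i$ are $2\eta$-dense in $M$. Each projected noise vector has mean square at most $N/D$. So if $D$ exceeds a constant $D_0$, all of them have norm at most $\eta$ with probability at least $0.9$. The projected set is therefore within $6\eta$ of $M$ in Hausdorff distance with probability at least $0.7$.

Repeat this $\lceil C\log n\rceil$ times, and let $Z$ be an output within $12\eta$ of more than half of the outputs. By Hoeffding's inequality, $Z$ exists and $d_H(Z,M)\le18\eta$ with the required probability.

\emph{Small dimension.} For $D\le D_0$ we use the distance transform estimator of~\cite{GPVW3}. Choose $c_0$ so that $D_0c_0^2<1$ and $c_0^2\le\eta/8$. Then \eqref{eq:adm} gives $n\omega(\ell)\ge\log^2n$.

Let $\dist(y,M)\le r$. No component of $M$ lies in $B(y,r)$, since its curvature at the point farthest from $y$ would exceed $1$. So some $x\in M$ satisfies $|x-y|=r$. The event
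\[
|X-x|\le\eta/8,\qquad \rho\ge r-\ell^2,\qquad |r\vartheta-(y-x)|\le\eta/8
\]
implies $|Y-y|\le\eta/2$. It has probability at least $c'\omega(\ell)$, where $c'$ also depends on $\eta$ and $D_0$. By a union bound over an $\eta/2$-net, with the required probability every such $y$ is within $\eta$ of an observation.

Let $\mathcal U$ be the union of the closed balls of radius $2\eta$ about the observations. It lies between the $(r+\eta)$- and $(r+2\eta)$-neighborhoods of $M$. Since $r+2\eta$ is less than the reach,
\[
r+\eta\le\dist(z,\mathcal U^c)+\dist(z,M)\le r+2\eta\qquad\text{for }z\in\mathcal U .
\]
Among the points of an $\eta$-dense grid that lie in $\mathcal U$, let $Z$ consist of those where $\dist(\cdot,\mathcal U^c)$ is within $2\eta$ of its maximum over these points. This maximum lies in $[r,r+2\eta]$. So $Z$ contains every grid point within $\eta$ of $M$, and $d_H(Z,M)\le4\eta$.
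\end{proof}

Suppose now that Algorithm~\ref{alg} holds an $\ell'$-atlas, where $\ell\le\ell'\le\ell_0$. Each batch is independent of the current frames and polynomials, so Lemma~\ref{lm:step} applies conditionally. Its hypothesis holds for $\Pi=0$, and an update preserves it because $k\ge3$ and $\ell_0$ is small. After $k$ updates, $\|\Pi-\Pi_*\|\le C\ell'^k$. Hence in every frame
\begin{equation}\label{eq:patch}
|\Pi(u)-\varphi(u)|\le C\ell'^k,\qquad \|\nabla\Pi(u)-\nabla\varphi(u)\|\le C\ell'^{k-1}\qquad\text{for }|u|\le5\ell' .
\end{equation}
Since $k\ge3$, the new frames are $\ell'/2$-good. Every point of $M$ is within $\ell'/2$ of a marked point, and so within $\ell'$ of a new center. The new frames therefore form an $\ell'/2$-atlas.

Lemma~\ref{lm:step} is used at most $C\ell^{-d}\le Cn^{d/3}$ times in total. Thus, with probability at least $1-1/n$, the frames form an atlas and \eqref{eq:patch} holds at every scale down to $\ell$. In particular, $d_H(\hat M,M)\le C\ell^k$.

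\subsection{Step IV: Convergence Rate of Eigenvalues and Eigenfunctions}

This step is deterministic. We assume that the frames form an $\ell$-atlas and that \eqref{eq:patch} holds at scale $\ell$. Put $\eps=\ell^k=h^2$. For $y\in\Omega$, write $\bar y=\pi_M(y)$, and let $\hat y$ be the vertex of the cell containing $y$.

\begin{lemma}\label{lm:geom}
The image of $\hat\mu$ under $\pi_M$ has density $1+O(\eps)$ with respect to $\vol_M$. For $y,y'\in\Omega$,
\[
|\hat y-\hat y'|^2=(1+O(\eps))|\bar y-\bar y'|^2+O(\eps^2).
\]
\end{lemma}

\begin{proof}
The vector $y-\bar y$ is normal to $M$ and has length $O(\eps)$, and $|\hat y-y|=O(\eps^2)$. The second claim follows by expanding the square and using \eqref{eq:reach}.

The same expansion gives $\chi_j(y)=\chi_j(\bar y)+O(\eps\ell^2)$, because $z_j$ is within $\ell^2$ of $M$. On $M$ we have $\sum_j\chi_j\ge5\ell^2$, and at most $C$ centers lie within $6\ell$ of any point. Hence $\bar\chi_j(y)=\bar\chi_j(\bar y)+O(\eps)$.

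By \eqref{eq:patch}, the tangent space of a patch at $y$ makes an angle $O(\eps/\ell)$ with $T_{\bar y}M$. So $\pi_M$ has Jacobian $1+O(\eps+\eps^2/\ell^2)=1+O(\eps)$ on the patch. In the coordinate $u$, this map differs from the identity by $O(\eps)$, and its derivative by $O(\eps/\ell)$. It is therefore injective on $\hat M_j$, and its image contains $M\cap B(z_j,4\ell)$. Summing over $j$ proves the first claim.
\end{proof}

Let $\hat H(y,y')=(\pi h^2)^{-d/2}e^{-|\hat y-\hat y'|^2/h^2}$. By Lemma~\ref{lm:geom}, it lies between $H^-(\bar y,\bar y')$ and $H^+(\bar y,\bar y')$, where
\[
H^\pm(x,x')=(1\pm C\eps)(\pi h^2)^{-d/2}\exp\big(-(1\mp C\eps)|x-x'|^2/h^2\big).
\]
If $x'=\exp_x(a)$ with $|a|\le1/2$, then $2\sin(|a|/2)\le|x'-x|\le|a|$. The tangential part of $x'-x$ is $a+O(|a|^3)$, and the Jacobian of $\exp_x$ is $1+O(|a|^2)$. The rest of $M$ contributes $O(e^{-c/h^2})$ to the integrals below. For $x\in M$ and unit $e\in T_xM$ we obtain
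\begin{equation}\label{eq:mom}
\begin{aligned}
\int H^\pm(x,\bar y')\,d\hat\mu(y')&=1+O(\eps),\\
\int H^\pm(x,\bar y')\langle\bar y'-x,e\rangle^2\,d\hat\mu(y')&=\frac{h^2}2(1+O(\eps)).
\end{aligned}
\end{equation}
In particular, the degree function $\hat d(y)=\int\hat H(y,y')\,d\hat\mu(y')$ equals $1+O(\eps)$. On $\HH=L^2(\hat d\,\hat\mu)$ define
\[
\LL f(y)=\frac4{h^2}\Big(f(y)-\frac1{\hat d(y)}\int\hat H(y,y')f(y')\,d\hat\mu(y')\Big).
\]
This operator is self-adjoint, with quadratic form
\[
\QQ(f)=\frac2{h^2}\iint\hat H(y,y')(f(y)-f(y'))^2\,d\hat\mu(y)\,d\hat\mu(y').
\]
On functions that are constant on cells, it has eigenvalues $\hat\lambda_i$ and eigenfunctions $\hat f_i$. On the orthogonal complement it equals $4/h^2$. Since the Gaussian kernel is positive semidefinite, $\hat\lambda_i\le4/h^2$. We put $\hat\lambda_i=4/h^2$ when $i$ exceeds the number of vertices. Finally, define $J:L^2(M)\to\HH$ by $Jg=g\circ\pi_M$. Then $J^*J=I+O(\eps)$.

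\begin{lemma}\label{lm:res}
$\|(I+\LL)^{-1}-J(I+\Delta_M)^{-1}J^*\|\le C\eps$.
\end{lemma}

\begin{proof}
We first show that for $g\in H^1(M)$,
\begin{equation}\label{eq:up}
\QQ(Jg)\le(1+C\eps)\|\nabla g\|^2+C\eps\|g\|^2 .
\end{equation}
We may assume that $g$ is smooth. Replace $\hat H$ by $H^+$ and pass to $\vol_M$ by Lemma~\ref{lm:geom}. Pairs at geodesic distance more than $1/2$ contribute at most $C\eps\|g\|^2$. Write the other pairs as $(x,\exp_xa)$. The product of $H^+$ and the Jacobian is bounded by a function $\widetilde H(|a|)$, independent of $x$, with $\int_{|a|\le1/2}\widetilde H(|a|)a_1^2\,da\le(1+C\eps)h^2/2$. Moreover,
\[
(g(\exp_xa)-g(x))^2\le\int_0^1\Big(\frac d{ds}g(\exp_xsa)\Big)^2ds .
\]
The geodesic flow preserves $|a|$ and the measure $dx\,da$ on the tangent bundle. These pairs therefore contribute at most
\[
(1+C\eps)\frac2{h^2}\int_M\int_{|a|\le1/2}\widetilde H(|a|)\langle\nabla g(x),a\rangle^2\,da\,dx,
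\]
which proves \eqref{eq:up}.

Conversely, let $f\in\HH$. Let $g(x)$ be the mean of $f$ with respect to the normalized measure $H^-(x,\bar y')\,d\hat\mu(y')$. For a unit vector $e\in T_xM$, differentiation gives
\[
\partial_eg(x)=\frac{2+O(\eps)}{h^2}\int H^-(x,\bar y')\langle\bar y'-x,e\rangle(f(y')-g(x))\,d\hat\mu(y').
\]
By the Cauchy--Schwarz inequality and \eqref{eq:mom},
\[
|\nabla g(x)|^2\le\frac{2+C\eps}{h^2}\int H^-(x,\bar y')(f(y')-g(x))^2\,d\hat\mu(y').
\]
The integral does not decrease if the mean $g(x)$ is replaced by another number. Take $x=\bar y$, replace $g(x)$ by $f(y)$, and integrate in $y$. This gives the first of the bounds
\begin{equation}\label{eq:down}
\|\nabla g\|^2\le(1+C\eps)\QQ(f),\qquad \|Jg-f\|\le C\eps(\|f\|+\|\LL f\|).
\end{equation}
For the second, the kernel $\hat H-H^-$ is symmetric and nonnegative, with row integrals $O(\eps)$. By Schur's test, $Jg$ differs from $f-\frac{h^2}4\LL f$ by at most $C\eps\|f\|$ in norm.

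Now let $\psi\in\HH$ have norm $1$. Then
\begin{align*}
\langle\psi,(I+\LL)^{-1}\psi\rangle&=\max_f\big\{2\langle\psi,f\rangle-\|f\|^2-\QQ(f)\big\},\\
\langle\psi,J(I+\Delta_M)^{-1}J^*\psi\rangle&=\max_g\big\{2\langle\psi,Jg\rangle-\|g\|^2-\|\nabla g\|^2\big\}.
\end{align*}
The first maximizer has $\|f\|,\|\LL f\|,\QQ(f)\le1$, and the second has $\|g\|_{H^1}\le C$. By \eqref{eq:up} and \eqref{eq:down}, each yields a competitor for the other problem with a loss of at most $C\eps$. The two self-adjoint operators therefore differ by at most $C\eps$ in norm.
\end{proof}

In Lemma~\ref{lm:res} we may replace $J$ by the isometry $J(J^*J)^{-1/2}=J+O(\eps)$. The min--max principle then gives
\begin{equation}\label{eq:weyl}
\sup_i\big|(1+\hat\lambda_i)^{-1}-(1+\lambda_i)^{-1}\big|\le C\ell^k .
\end{equation}
If $(1+\lambda_i)\ell^k\le c_0$, this implies $1+\hat\lambda_i\le2(1+\lambda_i)<4/h^2$. So $\hat\lambda_i$ is an eigenvalue of $4L/h^2$, and it satisfies the stated bound.

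If $\lambda_i$ is simple with gap $\gamma\le1$, then $(1+\lambda_i)^{-1}$ is at distance at least $\gamma/(2(1+\lambda_i)^2)$ from the rest of the spectrum of the resolvent. The Davis--Kahan theorem gives the eigenfunction bound in $\HH$, whose norm agrees with that of $L^2(\hat\mu)$ up to a factor $1+O(\eps)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:rate}: Choice of the Scale}\label{sec:cor}

The hypothesis gives $\sigma_\ell^2S_\ell\le K\sigma_\ell^{-\alpha/2}$. So $\ell$ is admissible as soon as
\[
n\ell^{2k+d}\ge K\log^2n\qquad\text{and}\qquad nD^{\alpha/2}\ell^{2k+d+\alpha}\ge K\log^2n .
\]
The smallest power of $1/2$ with these properties satisfies the stated bound, and it is at most $c_0$ for $n\ge n_0$. For noise on a sphere, $\omega=1$. For noise in a ball and $D\ell^2<1$,
\[
\omega(\ell)=1-(1-\ell^2/r)_+^D\ge1-e^{-D\ell^2}\ge D\ell^2/2 .
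\]
This proves the corollary.\qed

\smallskip
The scale can also be chosen from the data, in the manner of Lepski~\cite{Lep}. Let $\ell\le c_0$ be an admissible power of $1/2$. On the event of Step III, the Hausdorff bound and \eqref{eq:weyl} hold with one constant $C$ at every scale from $\ell_0$ down to $\ell$. Compare two outputs by the maximum of their Hausdorff distance and the distance in \eqref{eq:weyl}. Stop at the first scale $\ell'$ for which the output at $\ell'/2$ is undefined or differs by more than $2C\ell'^k$, or for which $\ell'/2<n^{-1/3}$. Then $\ell'\le\ell$, and summing a geometric series shows that both errors at scale $\ell'$ are at most $5C\ell^k$. This rule uses no information about the noise.

\section{Proof of Theorem~\ref{thm:lower}: The Ball Noise Model}\label{sec:lower}

In this section the constants depend on $d,k,r$. Let $\Sigma$ be the sphere of radius $2$ in $\R^{d+1}\subset\R^D$. Call $\iota=\mathrm{id}+\psi$ a \emph{small deformation} if $\psi$ is a smooth map from the ball of radius $3$ in $\R^{d+1}$ to $\R^D$ whose derivatives up to order $k$ are bounded by a small constant $c_1$. By Taylor's formula, for $a,a'\in\Sigma$ the distance from $\iota(a')-\iota(a)$ to the tangent space of $\iota(\Sigma)$ at $\iota(a)$ is at most $(1/4+Cc_1)|a'-a|^2$. So $\iota(\Sigma)$ satisfies \eqref{eq:reach}. With $X=\iota(a)$ and $a$ uniform on $\Sigma$, Assumption~\ref{assum} holds for $K\ge K_0(d,k)$.

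We write $\Hel^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$ for the squared Hellinger distance.

\begin{lemma}\label{lm:hel}
Let $\iota_s=\iota_0+sV$, $0\le s\le\delta\le D^{-1/2}$, be small deformations, and let $q_s$ be the corresponding density of $Y$. Suppose that, on $\Sigma$, the field $V$ has norm at most $1$, takes values in a subspace $E$ of dimension at most $d+1$, and vanishes outside a ball of radius $\ell\le4$. Then
\[
\Hel^2(q_0,q_\delta)\le C\delta^2D\ell^d\times
\begin{cases}\sigma_\ell^{(d-2)/2},&d\ge3,\\ 1+\log\big(1/(\delta\sqrt D)\big),&d=2.\end{cases}
\]
\end{lemma}

\begin{proof}
The density $q_s(y)$ is a constant multiple of $N_s(y)=\vol\{a\in\Sigma:|y-\iota_s(a)|\le r\}$. Put $M_s=\iota_s(\Sigma)$ and suppose $\dist(y,M_s)<r$. Let $x$ be the point of $M_s$ nearest to $y$, and let $\varrho^2=r^2-|y-x|^2$. By \eqref{eq:reach}, the function $R(x')=|y-x'|^2$ on $M_s$ satisfies
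\[
\tfrac34|x'-x|^2\le R(x')-R(x)\le\tfrac54|x'-x|^2 .
\]
Hence $N_s(y)\asymp\varrho^d$. The level set $\Gamma=\{R=r^2\}$ lies at distance $\asymp\varrho$ from $x$, inside the geodesic ball of radius $0.3$. On that ball the eigenvalues of the Hessian of $R$ lie in $[0.9,3.1]$. So both $|\nabla R|$ and the radial derivative of $R$ are $\asymp\varrho$ on $\Gamma$. Thus $\Gamma$ is a radial graph of bounded slope in polar coordinates about $x$, and its area inside a ball of radius $C\ell$ is at most $C\min(\varrho,\ell)^{d-1}$.

The derivative $|\partial_sN_s(y)|$ is at most $C\int_\Gamma|\langle y-x',V\rangle|/|\nabla R|$, with $V$ evaluated at $\iota_s^{-1}(x')$. It is bounded because $d\ge2$, so $s\mapsto q_s(y)$ is Lipschitz.

Now take $y=X+r\vartheta$ with $X\in M_s$, and put $G=\sqrt D\,\vartheta_T$ for $T=T_XM_s$. If $G\ne0$, then $X\in\Gamma$ and $|\nabla R(X)|=2r|\vartheta_T|$. Hence $\varrho\asymp|G|/\sqrt D$. On $\Gamma$ we have $|\langle y-x',V\rangle|\le|P_E\vartheta|+C\varrho$. Therefore
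\begin{equation}\label{eq:score}
\frac{|\partial_sq_s|}{q_s}(X+r\vartheta)\le C\Big(|P_E\vartheta|+\frac{|G|}{\sqrt D}\Big)\frac D{|G|^2}\min\Big(1,\frac{\ell\sqrt D}{|G|}\Big)^{d-1}.
\end{equation}
For smooth $f$ and $X=\iota_s(a)$, the divergence theorem on the noise ball gives
\begin{equation}\label{eq:div}
\int f\,\partial_sq_s\,dy=\E\langle\nabla f(X+\xi),V(a)\rangle=\frac Dr\,\E\big[f(X+r\vartheta)\langle\vartheta,V(a)\rangle\big].
\end{equation}
The two outer terms define the same finite signed measure, so they agree for all bounded measurable $f$. We also have $\E[|P_E\vartheta|^2\mid a,G]\le C(1+|G|^2)/D$ and $\Pb(V(a)\ne0)\le C\ell^d$.

Fix $\eta\in(0,1]$, and let $q_*$ be the value of $q_s$ that corresponds to $N_s=(\eta/\sqrt D)^d$. At $X+r\vartheta$, the condition $q_s>q_*$ implies $|G|\ge c\eta$, and $q_s\le q_*$ implies $|G|\le C\eta$. From \eqref{eq:score}, \eqref{eq:div} and the bound on the density of $G$ in Section~\ref{sec:notation}, we obtain
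\begin{align*}
I_1&:=\sup_s\int_{\{q_s>q_*\}}\frac{(\partial_sq_s)^2}{q_s}\le CD\ell^d\int_{c\eta}^\infty e^{-cg^2}g^{d-3}\min\Big(1,\frac{\ell\sqrt D}g\Big)^{d-1}dg,\\
I_2&:=\sup_s\int_{\{q_s\le q_*\}}|\partial_sq_s|\le C\sqrt D\,\ell^d\eta^d .
\end{align*}
Since $\sqrt q=\sqrt{\max(q,q_*)}+\sqrt{\min(q,q_*)}-\sqrt{q_*}$ and $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, integration in $s$ gives
\[
\Hel^2(q_0,q_\delta)\le\delta^2I_1+2\delta I_2 .
\]
If $d\ge3$, the integral in the bound on $I_1$ is at most $C\sigma_\ell^{(d-2)/2}$, and we let $\eta\to0$. If $d=2$, it is at most $C(1+\log(1/\eta))$, and we take $\eta^2=\delta\sqrt D$.
\end{proof}

We now prove the bound for the manifold. Let $\ell\le1$ solve $n_*\ell^{2k+d}\sigma_\ell^{(d-2)/2}=1$, so that $\ell^k=\eps_{d-2}(n_*,D)$. Fix $a_0\in\Sigma$ and a smooth function $\chi:\R^{d+1}\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Let $p=D-d-1\ge D/2$, and identify the orthogonal complement of $\R^{d+1}$ with $\R^p$. For $\tau\in\{-1,1\}^p$ put
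\[
\psi_\tau(a)=c_2\ell^k\chi\Big(\frac{a-a_0}\ell\Big)\frac{\tau}{\sqrt p},\qquad M_\tau=(\mathrm{id}+\psi_\tau)(\Sigma).
\]
For small $c_2$ these are small deformations.

If $\tau$ and $\tau'$ differ in one coordinate, Lemma~\ref{lm:hel} applies with $\delta=2c_2\ell^k/\sqrt p$. It shows that $n\Hel^2\le Cc_2^2(1+\log(1/c_2))$. For small $c_2$, the two laws of the sample are then within $1/2$ in total variation. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, for any estimator of $\tau$ there is a $\tau$ under which the expected number of wrong coordinates is at least $p/4$. This number is then at least $p/8$ with probability at least $1/8$.

Each $M_\tau$ is the graph of a $1$-Lipschitz map over $\Sigma$. So if $\tau$ and $\tau'$ differ in at least $p/8$ coordinates,
\[
d_H(M_\tau,M_{\tau'})\ge|\psi_\tau(a_0)-\psi_{\tau'}(a_0)|/\sqrt2\ge c_2\ell^k/2 .
\]
Given $\hat M$, estimate $\tau$ by the index of the nearest $M_\tau$. It follows that, for some $\tau$, $d_H(\hat M,M_\tau)\ge c_2\ell^k/4$ with probability at least $1/8$.

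For the eigenvalue, take $\iota_0=\mathrm{id}$, $V(a)=a/2$, $\ell=4$ and $\delta=c_2/\sqrt{n_*D}$. By Lemma~\ref{lm:hel}, the laws of the sample for the spheres of radii $2$ and $2+\delta$ are within $1/2$ in total variation. Their first nonzero eigenvalues are $d/4$ and $d/(2+\delta)^2$, which differ by at least $c\delta$. Le Cam's two-point bound completes the proof.\qed

\section{Conclusion}

After a suitable denoising step, bounded isotropic noise does not bring the ambient dimension into the spectral convergence rate, through either the exponent or the constants. The step needs no knowledge of the noise law. For ball noise and $d\ge2$, it recovers the manifold at the minimax rate up to logarithms for every $D\ge2d+2$.

Several questions remain. The minimax rate for a single eigenvalue at finite smoothness is not determined here, and neither is the minimax rate for curves. Our eigenfunction bound is in $L^2$, and a uniform bound would be useful. The restrictions $r\le1/4$, $k\ge3$ and $D\ge2d+2$ come from the proof, and we do not know how far they can be relaxed. Finally, the graph has up to $C\ell^{-2kd}$ vertices, which is polynomial in $n$ but large, and we have not studied the method numerically.

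{\small
\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.

\bibitem{AA} D.~Ageev and Y.~Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

\bibitem{AS} Y.~Aizenbud and B.~Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754, 2021.

\bibitem{BG} D.~Belomestny and A.~Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49, 2021.

\bibitem{BLW} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.

\bibitem{BIK} D.~Burago, S.~Ivanov and Y.~Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory} 4, 2014.

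\bibitem{CGT} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.

\bibitem{CGL} J.~Capitao-Miniconi, E.~Gassiat and L.~Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

\bibitem{DFC} A.~Delaigle, J.~Fan and R.~J.~Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. \emph{J. Amer. Statist. Assoc.} 104, 2009.

\bibitem{EW} N.~El Karoui and H.-T.~Wu. Graph connection Laplacian methods can be made robust to noise. \emph{Ann. Statist.} 44, 2016.

\bibitem{Fed} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.

\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598, 2023.

\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.

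\bibitem{GSY} N.~Garc\'ia Trillos, D.~Sanz-Alonso and R.~Yang. Local regularization of noisy point clouds: improved global geometric estimates and data analysis. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{GPVW1} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Minimax manifold estimation. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{GPVW2} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 2012.

\bibitem{GPVW3} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. The geometry of nonparametric filament estimation. \emph{J. Amer. Statist. Assoc.} 107, 2012.

\bibitem{LCK} B.~Landa, R.~R.~Coifman and Y.~Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM J. Math. Data Sci.} 3, 2021.

\bibitem{Lep} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.

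\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{St} L.~A.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.

\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Wang} X.~Wang. Spectral convergence rate of graph Laplacian. arXiv:1510.08110, 2015.

\end{thebibliography}
}

\end{document}
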